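# Size Versus Integer Variables in Programs for Resource Allocation Among Loosely-Coupled Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Dolgov and Durfee allocate $K$ types of resources among $n$ agents, and compute the agents' policies, with a mixed integer linear program that has $nK$ binary variables. The constraints of their program do not depend on the rewards. We ask how many integer variables any program with this property needs. We construct teams of identical agents, each with a number of states $|\mathcal S|$ polynomial in $K$ and $\log n$, for which every such program with $M$ inequalities and $d$ integer variables, binary or not, satisfies
$$M+n\ \ge\ n\,2^{K-d/n}/|\mathcal S|.$$
If the agents have load limits, this holds even for programs that only estimate the optimal welfare within a factor $\rho$, with $|\mathcal S|$ then polynomial in $\rho$ as well. For exact programs and even $n\ge K$, it also holds when the $K$ shared supplies are the only restriction. A new program attains the bound up to a factor polynomial in the size of one agent. It does so for every $d\le nK$ in the first case. In the second case it does so when at least one variable per agent is kept and at most $\log_2 n-2$ are removed.

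## Introduction

We consider how economically the allocation of resources among planning agents can be written as a mixed integer linear program (MILP). In the model of (Dolgov & Durfee 2004), each agent controls a Markov decision process (MDP) whose actions require resources, and the agents interact only through limited supplies. Their MILP avoids the joint state space by attaching a binary variable to each of the $nK$ agent-resource pairs. It also avoids listing the $2^K$ bundles of each agent, an advantage studied further in (Dolgov & Durfee 2006). Since only $K$ constraints link the agents, one might hope that a better program could let them share most of their integer variables.

A natural way to rule this out is to count the allocations that the integer variables must distinguish. Such arguments work when a program has to reproduce the feasible set itself (Lubin, Vielma, & Zadik 2022). They fail when it only has to return the right optimum, because a large enough linear program does that with no integer variables. Lower bounds for the latter task began with (Hildebrand, Weismantel, & Zenklusen 2017). The general method of (Cevallos, Weltge, & Zenklusen 2018) gives $\Omega(N/\log N)$ integer variables for small formulations of cuts and matchings on $N$ vertices. It also gives $\Omega(N/\log^2N)$ for stable sets and knapsacks (Schade, Sinha, & Weltge 2024). The method converts a MILP into an approximate linear program, a class for which strong lower bounds are now known (Pelleriti & Pokutta 2026). However, the conversion loses a logarithmic factor. More seriously for us, it never certifies more integer variables than the logarithm of the size of an exact linear program, and loose coupling makes that logarithm much smaller than $nK$.

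Our main contribution is a lower bound that adds up over the agents. For programs whose constraints are independent of the rewards, removing $s$ integer variables per agent can force $n2^s$ inequalities, up to a factor polynomial in the size of one agent. The constant in the exponent is exact. Our second contribution is a program that removes $s$ binary variables per agent at this cost in every domain, while adding $2^s$ integer variables for the whole team.

After a short example, we fix the model and the class of programs, and we describe the hard teams. We then prove the lower bound, give the new program, and compare the two.

### Motivating Example

Suppose that a thousand rovers can each be fitted with any subset of three instruments. The program of Dolgov and Durfee has three thousand binary variables. Yet there are only eight possible kits. Once we decide how many rovers receive each kit, assigning kits to rovers is a transportation problem, so eight integer variables are enough. Agents can therefore share integer variables, even if their MDPs are unrelated. The price was a separate copy of each rover's MDP for every kit. We will show that, in the worst case, essentially this price must be paid.

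## The Model

There are $n$ agents, indexed by $m$, and $K$ resource types, indexed by $k$. Agent $m$ has states $\mathcal S$, actions $\mathcal A$, transition probabilities $p^m_{iaj}$, rewards $r^m_{ia}$, and an initial distribution $\alpha^m$. Probability missing from a transition row means that the agent leaves the system. The number $c^m_{ak}\in\{0,1\}$ indicates whether action $a$ requires resource $k$.

An *allocation* gives each agent a *bundle* $B\subseteq\{1,\dots,K\}$. At most $\hat c_k$ agents may hold resource $k$. The bundle of agent $m$ must also obey $\ell\ge 0$ *load limits* of the form $\sum_{k\in B}\kappa_{kl}\le\hat\kappa^m_l$. A pure joint policy $\pi$ is *feasible* if some allocation provides the resources for all of its actions. Its value $V_R(\pi)$ under a reward table $R$ is the sum of the agents' expected total rewards. We write $\mathrm{OPT}(R)$ for the largest feasible value.

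### Assumptions

Every policy is transient, and a noop $a_0$ that requires no resources is always available. A *domain* consists of all the data above except the rewards. We write $\log$ for the binary logarithm.

## Problem Description

### Problem Formulation

We use the notion of a formulation from (Schade, Sinha, & Weltge 2024), with approximation treated as in (Braun, Pokutta, & Zink 2019). A *$\rho$-approximate formulation* of a domain, for $\rho\ge1$, consists of:

- A polyhedron $Q$, described by $M$ inequalities and any number of equations, with $d$ distinguished coordinates $z$. A point of $Q$ with $z\in\mathbb Z^d$ is called *mixed-integer*.
- A mixed-integer point $P_\pi$ for every feasible pure joint policy $\pi$.
- For every reward table $R$ with entries in $\{0,1\}$, an affine function $f_R$ such that $f_R(P_\pi)=V_R(\pi)$ for all these $\pi$, and $f_R\le\rho\,\mathrm{OPT}(R)$ at all mixed-integer points.

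The formulation is *exact* if $\rho=1$. We place no bound on the coefficients, on the ranges of the integer variables, or on the number of continuous variables. The function $f_R$ may depend on $R$ in any way. The essential restriction is that $Q$ and the points $P_\pi$ do not. Some such restriction is necessary, since otherwise the constraints could simply record the answer.

Program (14) of (Dolgov & Durfee 2004), with its objective rescaled, is an exact formulation with $d=nK$ and $M=O(n(|\mathcal S||\mathcal A|+K+\ell))$. Our problem is to find which other pairs $(M,d)$ are possible.

### Two Teams

Let $K\ge2$ be even, $n\ge1$, and $\rho\ge1$. Put
$$\Lambda=100\rho(K+\log n),$$
and let $q$ be the least prime with $q\ge\Lambda^{17}$. All agents have the following MDP. It extends the chain in Dolgov and Durfee's reduction from KNAPSACK by letting the agent remember a running sum.

The actions are $a_0,a_1,\dots,a_K$, and $a_k$ requires only resource $k$. There is a state $(x,y,k,c)$ for all $x,y\in\mathbb F_q$, $1\le k\le K$, and $0\le c<K$. The agent starts at $(x,0,1,0)$ with $x$ uniformly random. At stage $k$, action $a_0$ leaves $y$ and $c$ unchanged, while $a_k$ adds $x^{k-1}$ to $y$ and $1$ to $c$. Both actions advance the stage.

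If $c=K/2$ after stage $K$, the agent enters a state $(x,y)$, which we call a *site*. Otherwise it leaves. From a site, $a_0$ leads to a *home* state. Every transition not specified so far leaves the system. Thus
$$|\mathcal S|=q^2K^2+q^2+1=(\rho(K+\log n))^{O(1)},$$
and every run has at most $K+2$ steps. We consider two domains:

- In the *load-limited team*, each agent may hold at most $K/2$ resources. The supplies are $\hat c_k=n$, so they never bind.
- In the *supply-limited team*, $n\ge K$ is even, there are no load limits, and $\hat c_k=n/2$.

Without its $K$ supply constraints, the second team is a collection of ordinary MDPs and needs no integer variables.

## Problem Properties

### Policy Structure

Let $\mathcal B$ be the family of bundles of size $K/2$. The *curve* of $B\in\mathcal B$ is the set of sites
$$\Gamma_B=\Big\{\Big(x,\sum_{k\in B}x^{k-1}\Big):x\in\mathbb F_q\Big\}.$$
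Each curve has $q$ sites. Two different curves share fewer than $K$ sites, because their polynomials are distinct and have degree less than $K$. This is the polynomial design of (Nisan & Wigderson 1994).

Call a set $T$ of sites *sparse* if it meets every curve in at most $4K$ sites, and put $\lambda=4\rho K$. The next proposition contains everything we need about the two teams.

**Proposition 1** *Take a $\rho$-approximate formulation of the load-limited team, or an exact formulation of the supply-limited team. There are a set $\mathcal F\subseteq\mathcal B^n$ with*
$$|\mathcal F|\ge\big(2^K/(K+1)^2\big)^n$$
*and mixed-integer points $P_b$, $b=(b_1,\dots,b_n)\in\mathcal F$, with the following property. For each agent $m$ and each sparse $T$, some affine function is nonnegative at all mixed-integer points and equals $\lambda-|T\cap\Gamma_{b_m}|$ at every $P_b$.*

**Proof:** Let $\mathcal F$ be the set of allocations in $\mathcal B^n$. Let $P_b$ represent the joint policy in which agent $m$ takes $a_k$ at stage $k$ if $k\in b_m$, and takes $a_0$ everywhere else. Under this policy, agent $m$ visits each site of $\Gamma_{b_m}$ with probability $1/q$ and always gets home.

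Reaching a site requires using exactly $K/2$ resources. Hence an agent that holds fewer reaches neither a site nor home. An agent that holds $B\in\mathcal B$ can reach only sites of $\Gamma_B$, each with probability at most $1/q$.

For the load-limited team, let $R$ pay agent $m$ one unit for $a_0$ at each site of $T$, and pay nothing else. Then $\mathrm{OPT}(R)\le4K/q$, and $\lambda-qf_R$ is the required function. Here $\mathcal F=\mathcal B^n$, and $|\mathcal B|\ge2^K/(K+1)$.

For the supply-limited team, let $R$ also pay every agent one unit for $a_0$ at home. If agent $m$ holds at most $K/2$ resources, the welfare is at most $n+4K/q$. If it holds more, some other agent holds fewer than $K/2$, and the welfare is at most $(n-1)+1$. So $\lambda+qn-qf_R$ is the required function.

It remains to count allocations for the second team. A list of $n/2$ bundles has one of at most $(n/2+1)^K$ vectors of resource usage. By Cauchy–Schwarz, at least $|\mathcal B|^n/(n/2+1)^K$ ordered pairs of lists from $\mathcal B$ have equal usage. Complementing each bundle in the second list turns these pairs into distinct members of $\mathcal F$. Finally, $n\ge K$ gives $(K+1)^{n/K}\ge n+1$, so $(n/2+1)^K\le(K+1)^n$. ■

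### Complexity

**Theorem 1** *Every $\rho$-approximate formulation of the load-limited team, and every exact formulation of the supply-limited team, with $M$ inequalities and $d$ integer variables satisfies*
$$M+n\ \ge\ \frac{n\,2^{K-d/n}}{|\mathcal S|}.\tag{1}$$

We will find a distribution on $\mathcal F$ that is within $d$ bits of uniform and whose mean point is mixed-integer. We then reveal the bundles one at a time and show that almost every bundle comes from a short list determined by its predecessors. This bounds $|\mathcal F|$.

We need two lemmas. The first uses the theorem of (Doignon 1973): a finite family of convex sets in $\mathbb R^d$ has a common integer point if every subfamily of at most $2^d$ sets has one. The first half of its proof is the integer centerpoint argument of (Basu & Oertel 2017).

**Lemma 1** *For any vectors $z_b\in\mathbb Z^d$, $b\in\mathcal F$, there is a distribution $\nu$ on $\mathcal F$ such that $\nu(b)\le2^d/|\mathcal F|$ for all $b$ and $\sum_b\nu(b)z_b\in\mathbb Z^d$.*

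**Proof:** Consider the subsets of $\mathcal F$ with more than $(1-2^{-d})|\mathcal F|$ elements. Any $2^d$ of them have a common element. By Doignon's theorem, some integer point $z^*$ lies in the convex hull of the vectors $z_b$ of each such subset. Consequently every closed halfspace containing $z^*$ contains $z_b$ for at least $2^{-d}|\mathcal F|$ indices $b$.

The means of the distributions bounded by $2^d/|\mathcal F|$ form a compact convex set. If $z^*$ were outside it, some linear function $g$ would be smaller on the whole set than at $z^*$. The uniform distribution on $\{b:g(z_b)\ge g(z^*)\}$ contradicts this. ■

From now on, $T$ is a random set that contains each site independently with probability $1/q$. For a real function $\varphi$ on the sites, put
$$Z_\varphi(T)=\sum_\sigma\varphi(\sigma)\Big(\frac1q-\mathbf 1[\sigma\in T]\Big).$$
For weights $\omega$ on $\mathcal B$, let $\bar\omega(\sigma)$ be the total weight of the bundles whose curves pass through $\sigma$.

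**Lemma 2** *(i) If $\omega\ge0$ has total weight at most $1$ and no weight above $\eta$, then $\sum_\sigma\bar\omega(\sigma)^2\le K+\eta q$.*

*(ii) If $\varepsilon>0$, $\varphi\ge-\varepsilon$, and $\sum_\sigma\varphi(\sigma)^2\le\varepsilon^2q$, then $\mathbb E_T\exp(Z_\varphi/\varepsilon)\le e$.*

**Proof:** The sum in (i) equals $\sum_{B,B'}\omega(B)\omega(B')|\Gamma_B\cap\Gamma_{B'}|$. The diagonal terms contribute at most $\eta q$, and the others at most $K$.

For (ii), the expectation is a product over the sites. A site with $\varphi(\sigma)/\varepsilon=x\ge-1$ contributes
$$e^{x/q}\Big(1+\frac{e^{-x}-1}q\Big)\le\exp\frac{e^{-x}-1+x}q\le\exp\frac{x^2}q.\qquad■$$

**Proof of Theorem 1:** We may assume that $d<nK$ and $q(1+M/n)<2^K$, since otherwise (eq. 1) is immediate. Set
$$\varepsilon=\Lambda^{-6},\qquad\tau=\Lambda^3(1+M/n),\qquad\delta=\Lambda^{-13}/\tau.$$
We will use the following consequences:
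$$q,\tau<2^K,\quad M+1<n2^K,\quad K\le\frac\Lambda{100},\quad\lambda\le\frac\Lambda{25},\quad K+\tau\delta q\le\varepsilon^2q.\tag{2}$$

*Step 1: fixing the integer variables.* Apply Lemma 1 to the integer coordinates $z_b$ of the points $P_b$, and let $z^*$ be the resulting mean. Below, $b$ is drawn from $\nu$ independently of $T$, and only tuples in the support of $\nu$ are considered.

The polyhedron $Q\cap\{z=z^*\}$ contains $\mathbb E_bP_b$, and all its points are mixed-integer. The functions of Proposition 1 are therefore nonnegative on it. As in (Yannakakis 1991), we apply Farkas' lemma. Each such function is a nonnegative constant, plus a nonnegative combination of the slacks of the $M$ inequalities, plus a linear combination of the equations, which now include $z-z^*=0$.

Let $v_j(b)$ be the slack of inequality $j$ at $P_b$, and let $v_0=1$. Discard any $v_j$ that vanishes on the support of $\nu$, and scale the others so that $\mathbb E_bv_j=1$. Define $G^m_b(T)=\lambda-|T\cap\Gamma_{b_m}|$ for sparse $T$, and $G^m_b(T)=0$ otherwise. We obtain
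$$G^m_b(T)=\sum_ju^m_j(T)\,v_j(b)+w^m(T)\cdot(z_b-z^*),\qquad u^m_j\ge0,$$
with all coefficients zero when $T$ is not sparse. Averaging over $b$ removes the last term and gives
$$\sum_ju^m_j(T)\le\lambda.\tag{3}$$

Let $J(b)=\{j:v_j(b)>\tau\}$. Split $G^m_b=N^m_b+L^m_b$, where
$$N^m_b=\sum_{j\notin J(b)}u^m_j\,v_j(b),\qquad L^m_b=\sum_{j\in J(b)}u^m_j\,v_j(b)+w^m\cdot(z_b-z^*).\tag{4}$$
Then $0\le G^m_b\le\lambda$ and $0\le N^m_b\le\lambda\tau$.

Call agent $m$ *tame* at $b$ if $\mathbb E_TN^m_b\le\Lambda\lambda$. By (eq. 3) and Markov's inequality, an agent fails to be tame with probability at most $1/\Lambda$. A tame agent satisfies
$$\mathbb E_T|L^m_b|\le2\Lambda\lambda,\qquad|L^m_b|\le\lambda\tau.\tag{5}$$

*Step 2: a test for unlikely bundles.* Fix $b_1,\dots,b_{m-1}$. Call a bundle *unlikely* if its conditional probability of being $b_m$ is at most $\delta$. Let $\mu$ give each unlikely bundle its conditional probability, and give all other bundles weight zero. Call a site *popular* if $\bar\mu(\sigma)>\varepsilon$. Agent $m$ is *fresh* if $b_m$ is unlikely and at most half of the sites on its curve are popular.

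Lemma 2(i) and (eq. 2) give $\sum_\sigma\bar\mu(\sigma)^2\le\varepsilon^2q$. Hence the conditional probability that $b_m$ is unlikely but $m$ is not fresh is at most
$$\frac2q\sum_{\sigma\text{ popular}}\bar\mu(\sigma)\le\frac2{q\varepsilon}\sum_\sigma\bar\mu(\sigma)^2\le2\varepsilon\le\frac1\Lambda.$$

Let $\Gamma'$ be the set of sites of $\Gamma_{b_m}$ that are not popular, and define the test function $W^m_b=Z_{\mathbf 1_{\Gamma'}}$. Both $W^m_b$ and the freshness of $m$ depend only on $b_1,\dots,b_m$. For a fresh agent,
$$\mathbb E_T\big[(\lambda-|T\cap\Gamma_{b_m}|)\,W^m_b\big]=\frac{|\Gamma'|}q\Big(1-\frac1q\Big)\ge\frac12-\frac1{2q}.$$

The integrand has absolute value at most $q^2$. Since $\mathbb E_T2^{|T\cap\Gamma_B|}\le e$ for each $B$, the probability that $T$ is not sparse is at most $2^K\cdot e\,2^{-4K}\le e/q^3$. It follows that $\mathbb E_T[G^m_bW^m_b]\ge2/5$. Every fresh agent thus satisfies at least one of
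$$\text{(A)}\quad\mathbb E_T[N^m_bW^m_b]\ge\tfrac15,\qquad\qquad\text{(B)}\quad\mathbb E_T[L^m_bW^m_b]\ge\tfrac15.$$

*Step 3: case (A) is rare.* Let $H$ be the event that agent $m$ is fresh and satisfies (A). For each $j$, define
$$\omega_j(B)=\mathbb E_b\big[\mathbf 1_H\,\mathbf 1[b_m=B]\,\mathbf 1[v_j(b)\le\tau]\,v_j(b)\big].$$
These weights sum to at most $1$. Each is at most $\tau\delta$, because the event "$b_m=B$ and $B$ is unlikely" has probability at most $\delta$. Moreover,
$$\mathbb E_b\big[\mathbf 1_H\,\mathbf 1[v_j(b)\le\tau]\,v_j(b)\,W^m_b\big]=Z_{\varphi_j}$$
for some $\varphi_j$ with $0\le\varphi_j\le\bar\omega_j$. Lemma 2 gives $\mathbb E_T\exp(Z_{\varphi_j}/\varepsilon)\le e$. By (eq. 3) and Jensen's inequality,
$$\frac{\Pr[H]}5\le\mathbb E_T\sum_ju^m_jZ_{\varphi_j}\le\lambda\,\mathbb E_T\max\{0,\max_jZ_{\varphi_j}\}\le\lambda\varepsilon\ln\big(1+(M+1)e\big)\le\lambda\varepsilon\Lambda.$$
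Therefore $\Pr[H]\le1/\Lambda$.

*Step 4: a fixed function rarely passes the test.* Let $f(T)$ be any fixed function that obeys the two bounds in (eq. 5). We claim that
$$\mathbb E_b\Big[\mathbf 1[m\text{ is fresh}]\,\big|\mathbb E_T[fW^m_b]\big|\ \Big|\ b_1,\dots,b_{m-1}\Big]\le\Lambda^{-3}.\tag{6}$$
Choose the appropriate sign for each value of $b_m$. The left side then becomes $\mathbb E_T[fZ_\varphi]$, where $|\varphi|\le\bar\mu$ and $\varphi$ vanishes at popular sites. In particular $|\varphi|\le\varepsilon$, so Lemma 2(ii) applies to both $\varphi$ and $-\varphi$. Hence $\mathbb E_T\exp(|Z_\varphi|/\varepsilon)\le6$.

Apply the inequality $x\le\ln\tau+e^x/\tau$ to $x=|Z_\varphi|/\varepsilon$, multiply by $|f|$, and average. This gives
$$\mathbb E_T|fZ_\varphi|\le\varepsilon\,(2\Lambda\lambda\ln\tau+6\lambda)\le\Lambda^{-3},$$
where the last step uses (eq. 2). The claim follows.

*Step 5: case (B) rarely holds for many agents at once.* Call an agent *exceptional* if it is fresh, is tame, and satisfies (B). Put $t=\lceil n/K\rceil$ and $h=n/\Lambda^2$. Fix a set $I$ of $t$ agents and a set $J$ of at most $h$ indices. Let $\Omega$ be the event that $J(b)=J$ and all agents in $I$ are exceptional, and suppose that $\Omega$ is nonempty.

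For $b\in\Omega$, consider the following function of $t$ separate sets of sites:
$$\Phi_b\big((T_m)_{m\in I}\big)=\prod_{m\in I}L^m_b(T_m).$$
By (eq. 4), all the factors are linear in the same $d+|J|$ numbers, namely the coordinates of $z_b-z^*$ and the values $v_j(b)$ for $j\in J$. Expanding the product into monomials of degree $t$ shows that the functions $\Phi_b$ span a space of dimension
$$D\le\binom{d+|J|+t}t\le\big(e(K^2+2)\big)^t.$$

Choose $b^1,\dots,b^D\in\Omega$ so that the functions $\Phi_{b^i}$ have a determinant of largest absolute value in this space. By Cramer's rule, every $\Phi_b$ with $b\in\Omega$ is a combination of them with coefficients in $[-1,1]$. This is Auerbach's construction, known also as a barycentric spanner (Awerbuch & Kleinberg 2004). Multiply the combination by $\prod_{m\in I}W^m_b(T_m)$ and average over independent sets $T_m$. For $b\in\Omega$ we get
$$5^{-t}\le\prod_{m\in I}\mathbb E_T[L^m_bW^m_b]\le\sum_{i=1}^D\prod_{m\in I}\mathbf 1[m\text{ is fresh at }b]\,\big|\mathbb E_T[L^m_{b^i}W^m_b]\big|.$$

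The right side is nonnegative for every $b$. Each $L^m_{b^i}$ is a fixed function that obeys (eq. 5), and the factor of agent $m$ depends only on $b_1,\dots,b_m$. We can thus average over $b$ by applying (eq. 6) to the agents of $I$ from last to first. The result is
$$\Pr[\Omega]\le D\,(5\Lambda^{-3})^t.$$

There are at most $(eK)^t$ choices of $I$. Since $(M+1)/\tau\le n/\Lambda^3$, the number of choices of $J$ is at most
$$\tau^h(1+1/\tau)^{M+1}\le e^{h(K+1)}\le e^t.$$
Also $\mathbb E_b|J(b)|\le(M+1)/\tau$, so $\Pr[|J(b)|>h]\le1/\Lambda$. Altogether, the probability of $t$ or more exceptional agents is at most
$$\frac1\Lambda+\big(5e^3K(K^2+2)\Lambda^{-3}\big)^t\le0.02.$$

*Step 6: counting.* An agent with an unlikely bundle is not tame, or is not fresh, or is fresh and satisfies (A), or is exceptional. By Steps 1–3, the expected number of such agents of the first three kinds is at most $3n/\Lambda\le0.03\,n/K$. Markov's inequality and Step 5 show that, with probability at least $1/2$, at most $2n/K$ agents have unlikely bundles.

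We count the tuples for which this happens. There are at most $2^n$ choices for the positions of the unlikely bundles, and at most $2^{2n}$ choices for those bundles. Each remaining bundle has at most $1/\delta$ possible values once its predecessors are known. This gives at most $(8/\delta)^n$ tuples, each of probability at most $2^d/|\mathcal F|$. Hence
$$|\mathcal F|\le2^{d+1}(8/\delta)^n\le2^d\big(q(1+M/n)\big)^n.$$
Proposition 1 and $q(K+1)^2\le|\mathcal S|$ now yield (eq. 1). ■

## Solution Method

We now turn the rover example into a formulation for any domain. It combines disjunctive programming (Balas 1979) with the idea of requiring integrality only of a few sums and leaving the rest to total unimodularity (Bader *et al.* 2018).

Fix an integer $s$ with $0\le s\le K$, and let $X$ bound the expected number of steps under any policy. For each agent $m$ and each $U\subseteq\{1,\dots,s\}$, introduce a weight $\beta^{mU}\ge0$, an occupancy measure $x^{mU}\ge0$, and resource variables $\Delta^{mU}$. These obey a scaled copy of the single-agent constraints of Dolgov and Durfee:
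$$\begin{aligned}
&\sum_ax^{mU}_{ja}-\sum_{i,a}p^m_{iaj}x^{mU}_{ia}=\beta^{mU}\alpha^m_j,&&\sum_{i,a}c^m_{ak}x^{mU}_{ia}\le X\Delta^{mU}_k,\\
&\sum_k\kappa_{kl}\Delta^{mU}_k\le\beta^{mU}\hat\kappa^m_l,&&0\le\Delta^{mU}_k\le\beta^{mU},\\
&\Delta^{mU}_k=\beta^{mU}\,\mathbf 1[k\in U]\quad(k\le s).
\end{aligned}\tag{7}$$
The copies are tied together by
$$\sum_U\beta^{mU}=1,\qquad\sum_{m,U}\Delta^{mU}_k\le\hat c_k,\qquad\sum_U\Delta^{mU}_k\in\mathbb Z\ \ (k>s),\qquad\sum_m\beta^{mU}\in\mathbb Z.\tag{8}$$
The objective is to maximize $\sum_{m,U,i,a}r^m_{ia}x^{mU}_{ia}$.

**Theorem 2** *For every domain and every integer $0\le s\le K$, the program (eqs. 7–8) is an exact formulation, valid for all real rewards, with*
$$d=n(K-s)+2^s,\qquad M=O\big(n2^s(|\mathcal S||\mathcal A|+K+\ell)\big).$$
*If all supplies are at least $n$, the last $2^s$ integer variables can be omitted.*

**Proof:** To represent a feasible pure policy, take an allocation that supports it. Give each agent weight $1$ on the copy that agrees with its bundle, and put its occupancy measure in that copy.

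Conversely, take a mixed-integer point. For $k>s$, the sum $\sum_U\Delta^{mU}_k$ is $0$ or $1$. Let $B^m$ be the set of resources $k>s$ for which it is $1$. The bounds in (eq. 7) force $\Delta^{mU}_k=\beta^{mU}\mathbf 1[k\in U\cup B^m]$ for all $k$.

Whenever $\beta^{mU}>0$, the bundle $U\cup B^m$ therefore obeys the load limits, and $x^{mU}/\beta^{mU}$ is an occupancy measure that uses only this bundle. The occupancy linear program of a transient MDP attains its optimum at a pure policy (Kallenberg 1983). So the objective is at most $\sum_{m,U}\beta^{mU}V^{mU}$, where $V^{mU}$ is the best pure-policy value of agent $m$ with that bundle.

The matrix $\beta$ has unit row sums and integer column sums. By the integrality of transportation polytopes, it is a convex combination of $0/1$ matrices that have the same sums and vanish wherever $\beta$ does. Each such matrix assigns bundles that obey the load limits and have the same total usage of every resource as $\beta$. It is thus an allocation, and the objective is at most $\mathrm{OPT}(R)$.

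If the supplies never bind, each agent can instead take its best copy of positive weight, and integer column sums are not needed. ■

## Discussion

### Tightness

For the load-limited team and any $d\le nK$, apply Theorem 2 with $s=K-\lfloor d/n\rfloor$. The least value of $M+n$ with at most $d$ integer variables then lies between
$$\frac{n2^{K-d/n}}{|\mathcal S|}\qquad\text{and}\qquad O\big(n2^{K-d/n}\,|\mathcal S|K\big).$$
The lower bound allows an error of a factor $\rho$, while the upper bound is exact. For the supply-limited team, take $s=K-\lfloor d/n\rfloor+1$. The same two bounds hold for exact formulations whenever $\max\{1,K-\log n+2\}\le d/n\le K$.

### Scalability

Suppose that $\log(1+M/n)$, $\log\rho$, and $\log(1+\log n)$ are all $o(K)$. Theorem 1 then gives $d\ge(1-o(1))nK$. In this regime, the number of binary variables used by Dolgov and Durfee is asymptotically optimal.

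For $K\le n\le2^K$ and $\rho$ polynomial in $n$, we can be more precise. Formulations covered by Theorem 1 that have size polynomial in $n$ save only $O(\log n)$ variables per agent. Theorem 2, with $s=\lfloor\log n\rfloor$, saves at least $\log n-2$ per agent in every domain and increases the size by a factor $O(n)$.

These bounds are beyond the conversion of (Cevallos, Weltge, & Zenklusen 2018), which produces a linear program of size $M(1+d/\eta)^{O(d)}$ with error $\eta$. The load-limited team has an exact linear program of size $O(n2^K|\mathcal S|K)$. Whatever lower bound for linear programs is inserted, that conversion certifies only $O(K+\log(n|\mathcal S|))$ integer variables.

Step 3 of our proof is related to the entropy arguments for linear programs in (Chan *et al.* 2016). Polynomial codes also supply hard instances in (Pelleriti & Pokutta 2026). The growth with the number of agents comes from Step 5, where a single vector of integer variables has to serve many agents at once.

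## Conclusions and Future Work

For reward-independent programs, loose coupling does not in the worst case allow agents to share integer variables cheaply. Within the ranges above, and up to factors polynomial in one agent's size, each variable removed per agent doubles the size of the program.

The result is asymptotic. With our constants it becomes informative only when $K$ is several hundred. It concerns the form of a program, and it gives no lower bound on a solver's running time or on methods that generate constraints after seeing the rewards.

Two questions remain. We do not know the exact trade-off when supplies bind and many more than $\log n$ variables per agent are removed. We also do not know whether a bound for large approximation factors holds without load limits.
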